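\documentclass[aps,pra,floatfix]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\title{Selection of the Nash bargaining solution by turnover of players on fine strategy grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which convention emerges in the Nash demand game when bargainers learn by imitation and are steadily replaced by naive newcomers. Let $\chi$ be the scale of the turnover rates and $K$ the number of admissible demands. We allow any number of populations, any convex comprehensive bargaining set, comparable turnover rates, and positive Lipschitz priors. We prove that if $\chi\to0$ with $\chi\ln K\ge2+\delta$, then every turnover equilibrium concentrates on the Nash bargaining solution. Lower turnover thus gives no bargaining power. When players imitate concluded deals, which divides the payoffs by the probability of agreement, we also prove convergence from every initial state in which agreement is possible. For two populations dividing a dollar, with uniform priors and equal rates, selection sets in sharply at $\chi\ln K=1$. Below this value all non-extreme divisions persist, and above it all equilibria approach the equal split. We conclude by showing that the same mechanism, on fine grids, leads every trajectory close to the maximum of the potential in games with a concave Lipschitz potential, such as the minimum-effort game.
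\end{abstract}

\maketitle

\section{Introduction}

Conventions outlive the people who follow them. A customary wage or crop share must be learned again by every person who enters the market, and it is natural to ask whether this renewal favors some conventions over others. The standard test case is the Nash demand game \cite{nash53}. Each party makes a demand, and the demands are paid if they are compatible. Every efficient division with positive shares is then a strict equilibrium. Nash's axioms single out one division, which maximizes the product of the payoffs \cite{nash50}. Replicator dynamics does not, since it is attracted by every strict equilibrium \cite{hs}.

Juul, Kianercy, Bernhardsson and Pigolotti \cite{juul} described the renewal of a learning population by
\begin{equation}\label{turn}
\frac{d}{dt}x(s)=x(s)\big(\pi(s)-\bar\pi\big)+\chi\big(x^0(s)-x(s)\big).
\end{equation}
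Here $x(s)$ is the frequency of strategy $s$, $\pi(s)$ is its payoff, $\bar\pi$ is the mean payoff, $\chi$ is the turnover rate, and $x^0$ is the prior from which newcomers draw their strategies. They called the rest points \emph{turnover equilibria}. In a coordination game with two actions, they found that strong turnover can destroy a convention, and that the outcome depends on the turnover rates of the two populations. Weak turnover seems unable to select anything: in a fixed finite game, every strict equilibrium survives as $\chi\to0$ \cite{bauer}.

In this paper, we show that weak turnover does select a convention when the number $K$ of ordered strategies is large. The control parameter is $\chi\ln K$. We define the model, and the regularity required of the rates and priors, in Section \ref{model}. In Section \ref{demand} we show that, for small $\chi$ and $\chi\ln K\ge2+\delta$, all turnover equilibria of the $n$-player demand game are close to the Nash bargaining solution. If players learn from concluded deals, the dynamics converges globally to such an equilibrium. In Section \ref{dollar} we locate the transition exactly for the symmetric two-player division of a dollar. Section \ref{effort} treats coordination games with a concave potential. The proofs are in the appendices.

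\section{Model}\label{model}

There are $n\ge2$ populations, each with strategy set $S=\{h,2h,\ldots,1\}$, where $h=1/K$. Population $i$ has strategy distribution $x_i$, turnover rate $\chi_i>0$ and prior $x_i^0$. It evolves according to
\begin{equation}\label{dyn}
\frac{d}{dt}x_i(s)=x_i(s)\big(\pi_i(s)-\bar\pi_i\big)+\chi_i\big(x_i^0(s)-x_i(s)\big),
\qquad \bar\pi_i=\sum_s x_i(s)\pi_i(s).
\end{equation}
We write the influx of newcomers as
\begin{equation}\label{reg}
\chi_i x_i^0(s)=\chi h\,w_i(s),\qquad 1\le w_i(s)\le A,\qquad |w_i(s+h)-w_i(s)|\le Ah,
\end{equation}
where $A$ is fixed and $\chi$ is the small parameter. This covers priors obtained by discretizing any positive Lipschitz densities, with turnover rates in any fixed proportions. Note that $\chi\le\chi_i\le A\chi$. Uniform priors with a common rate $\chi$ correspond to $w_i\equiv1$. The symbols $\Pr$ and $\E$ refer to a profile $\s=(s_1,\ldots,s_n)$ whose entries are independent with laws $x_1,\ldots,x_n$.

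A \emph{bargaining set} is a compact convex set $B\subset[0,1]^n$ that contains $[0,b]^n$ for some $b>0$ and is comprehensive: if $\s\in B$ and $0\le\s'\le\s$, then $\s'\in B$. Player $i$ demands the utility $s_i$. She receives it if $\s\in B$, and receives nothing otherwise. The \emph{Nash bargaining solution} $\s^*$ is the unique maximizer of $\prod_i s_i$ on $B$. Its entries are positive, and its first-order condition is
\begin{equation}\label{foc}
\sum_i s_i/s_i^*\le n\qquad\text{for all }\s\in B.
\end{equation}

Let $P=\Pr(\s\in B)$ be the probability of agreement, and let $q_i(s)$ be the probability of agreement when player $i$ demands $s$. The function $q_i$ is non-increasing. The payoffs are
\begin{equation}\label{pay}
\pi_i(s)=\frac{s\,q_i(s)}{Z},\qquad Z=1\quad\text{or}\quad Z=P.
\end{equation}
The choice $Z=1$ is the usual payoff per encounter. The choice $Z=P$, defined when $P>0$, is the payoff per concluded deal. It arises if failed negotiations are not observed. Indeed, suppose that a player inspects a random concluded deal at unit rate, and copies the demand $s$ made by her own side with probability $s$. The resulting flow into strategy $s$ is $x_i(s)\,s\,q_i(s)/P$, and the flow out of it is $x_i(s)\bar\pi_i$. Up to a change of time, $Z=P$ also describes payoffs per encounter with turnover proportional to the volume of trade.

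\section{Nash demand game}\label{demand}

\subsection{Turnover equilibria}

Our first result locates all turnover equilibria, stable or not.

\begin{theorem}\label{t1}
Fix a bargaining set $B$, the constant $A$ in (\ref{reg}), and $\delta>0$. There are $C,\chi_0>0$ such that, if $\chi\le\chi_0$ and $\chi\ln K\ge2+\delta$, then for either choice of $Z$ every turnover equilibrium satisfies
\begin{equation}\label{main}
\E|\s-\s^*|^2\le C\chi,\qquad 1-P\le C\sqrt\chi .
\end{equation}
\end{theorem}

In particular $\bar\pi_i=s_i^*+O(\sqrt\chi)$. The limit depends neither on the priors nor on the ratios of the turnover rates. A population whose members stay a hundred times longer than their opponents obtains the same limiting share, and so does a population whose newcomers tend to be greedy. The first bound in (\ref{main}) has the optimal order, since $x_i(s)\ge\chi h/2$ for every $s$ at equilibrium. Equilibria exist by Brouwer's theorem for $Z=1$, and by Theorem \ref{t2} for $Z=P$.

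The proof is in Appendix \ref{appA}. We first show that turnover prevents a population from concentrating on a scale below $e^{-1/\chi}$. On a much finer grid, a small displacement of all demands is therefore a small change of the distributions. We then move the demands of all populations slightly towards $\s^*$. By convexity, this destroys no agreement, and it produces a first-order gain unless the agreed demands are already near $\s^*$. At a turnover equilibrium, such a gain can only be of order $\chi$.

\subsection{Global convergence}

For $Z=P$, the dynamics has an exact Lyapunov function:
\begin{equation}\label{lyap}
L=\ln\frac{P}{m_1\cdots m_n}+\sum_i\chi_i\sum_s\frac{x_i^0(s)}{s}\ln\frac{x_i(s)}{m_i},
\qquad m_i=\sum_s\frac{x_i(s)}{s}.
\end{equation}
If each population makes a single demand and these demands are compatible, the first term is the logarithm of the Nash product.

\begin{theorem}\label{t2}
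Let $Z=P$. For any $K$, any positive turnover rates and any priors of full support, every solution of (\ref{dyn}) with $P>0$ initially converges to a turnover equilibrium. Under the hypotheses of Theorem \ref{t1}, with suitable $C$ and $\chi_0$, the bounds (\ref{main}) hold along the solution at all times outside a bounded set of measure at most $K^5$.
\end{theorem}

The proof is in Appendix \ref{appB}. The theorem applies, in particular, to populations that start at a strict Nash equilibrium far from $\s^*$.

Suppose that $B$ is symmetric and that all bargainers are drawn from one population. The dynamics is then the restriction of (\ref{dyn}), with identical rates and priors, to the invariant set $x_1=\cdots=x_n$. Both theorems therefore apply, and $\s^*$ is the equal division. Without turnover, a single population can be trapped in a stable mixture of greedy and modest demands \cite{skyrms}. In the regime of Theorem \ref{t1}, no such equilibrium remains.

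\section{Dividing a dollar}\label{dollar}

To see why $\chi\ln K$ matters, take $B=\{\s\ge0:\sum_i s_i\le1\}$ and $w_i\equiv1$. By the \emph{convention} $\mathbf d\in S^n$, where $\sum_i d_i=1$, we mean the state in which all of population $i$ demands $d_i$. The following heuristic identifies the threshold. Newcomers demanding $d_i-jh$ arrive at rate $\chi h$. They lose only $jh$, so imitation removes them at rate $jh$, and their frequency settles at $\chi/j$. These slightly modest players have total mass close to $\chi\ln K$. When this number reaches one, nobody is left to hold the convention in place.

\begin{theorem}\label{t3}
Consider the division of a dollar with $w_i\equiv1$ and either choice of $Z$. Fix $n$ and $\delta\in(0,1)$. There are $C,\chi_0>0$ such that the following holds for $\chi\le\chi_0$.

(a) Let $\mathbf d$ be a convention with all $d_i\ge\delta$, and let $T\in[1,\infty]$ satisfy $\chi\ln\min(K,T)\le1-\delta$. The solution starting at $\mathbf d$ obeys
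\begin{equation}\label{pin}
x_i(d_i)\ge\delta/2,\qquad \E|s_i-d_i|\le C\chi
\end{equation}
for all $i$, up to time $T$. If $\chi\ln K\le1-\delta$, then (\ref{pin}) holds on a forward-invariant neighborhood of the convention, and this neighborhood contains a turnover equilibrium.

(b) If $n=2$ and $\chi\ln K\ge1+\delta$, every turnover equilibrium satisfies (\ref{main}) with $\s^*=(\frac12,\frac12)$.
\end{theorem}

The proof is in Appendix \ref{appC}. For two populations, the system thus passes from sustaining every non-extreme division to sustaining only the equal one as $\chi\ln K$ crosses $1$. For any $n$, part (a) shows that Theorem \ref{t1} needs a grid that is exponentially large in $1/\chi$. It also shows that selection is slow, since a convention lasts for a time at least $e^{(1-\delta)/\chi}$ on every grid. For $Z=P$ and $K=\lceil e^{3/\chi}\rceil$, Theorem \ref{t2} gives an upper bound of the same form, $e^{O(1/\chi)}$.

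\section{Minimum-effort game}\label{effort}

The mechanism extends beyond bargaining. A game has the potential $\Phi$ if each player's payoff is $\Phi(\s)$ plus a term that does not depend on her own strategy \cite{ms}. In this section, $\pi_i(s)$ is the ordinary expected payoff.

\begin{theorem}\label{t4}
Let the potential $\Phi:[0,1]^n\to\mathbb R$ be concave and $1$-Lipschitz in each variable, and assume (\ref{reg}). There are $C,\chi_0>0$, depending only on $n$, $A$ and $\delta>0$, with the following property. If $\chi\le\chi_0$ and $\chi\ln K\ge1+\delta$, every solution of (\ref{dyn}) converges to a turnover equilibrium at which
\begin{equation}
\max\Phi-\E\,\Phi(\s)\le C\chi\ln(1/\chi).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{appD}. The theorem allows kinks, which can support many strict equilibria. In the minimum-effort game \cite{vhbb}, player $i$ earns $\min_j s_j-\nu s_i$ with $0<\nu<1$, and every common effort level is a strict equilibrium. The potential is $\min_j s_j-\nu\sum_j s_j$. In the regime of Theorem \ref{t4}, every initial state therefore leads to nearly maximal effort if $n\nu<1$, and to nearly minimal effort if $n\nu>1$.

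\section{Discussion and conclusion}

We have shown that the renewal of a population can select among strict equilibria even when it is weak, provided the strategies are finely spaced. The dependence on turnover rates found with two actions in Ref.~\cite{juul} then disappears in the limit.

The established evolutionary route to the Nash solution is stochastic stability. Young \cite{young} obtained it from rare mistakes in finite populations, with bargaining weights set by the players' sample sizes. Later work treated more players \cite{agastya} and other games and error models \cite{bsy,hlnn,hrb}, some of which select other solutions. In these models, a convention changes through a rare fluctuation. Equation (\ref{dyn}) is deterministic and describes infinite populations. The same equation has been used to model noise in the ultimatum game \cite{gbs}, and its small-$\chi$ limit has been studied in fixed games \cite{bauer}. To our knowledge, neither the selection of the Nash solution by this equation nor the transition in $\chi\ln K$ has been established before.

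A second route is to smooth the game. Nash did so with an uncertain bargaining set \cite{nash53}, and Carlsson with errors in the demands \cite{carlsson}. Logit equilibria on a continuum of actions select the potential maximizer in the minimum-effort game \cite{agh}, and their small-noise limit in the two-player demand game has been explored numerically \cite{cabelka}. Our balance between higher demands and lost agreements is in the spirit of these works. The smoothing, however, comes from the newcomers and may fail. Its failure for $\chi\ln K<1$, where a finite fraction of the players uses one strategy, resembles condensation in Kingman's model of selection and mutation \cite{kingman}. The function (\ref{lyap}) combines Hofbauer's potential for selection and mutation \cite{hofbauer} with a projective change of variables of the kind described in Ref.~\cite{hs}.

Two questions remain open. For the demand game with $Z=1$, we have located all equilibria, and hence the limit of every convergent trajectory, but we have not excluded persistent oscillations. For three or more populations dividing a dollar, our bounds place the onset of selection between $\chi\ln K=1$ and $\chi\ln K=2$, without determining it.

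\appendix

\section{Location of the turnover equilibria}\label{appA}

In this appendix we prove Theorem \ref{t1}. Throughout, $\chi$ is sufficiently small and $h\le\chi^2$, which follows from $\chi\ln K\ge1$. Positive constants $c$, $C$, and those implicit in $O(\cdot)$, depend only on $B$, $A$ and $\delta$. We drop the index $i$ when a single population is involved.

Fix a turnover equilibrium, and set
\begin{equation}
\lambda_i=\bar\pi_i+\chi_i,\qquad g_i=\lambda_i-\pi_i,\qquad G_i=\ln(\lambda_i/g_i),\qquad \rho=P/Z.
\end{equation}
Since $\bar\pi_i\le\rho\le1$, we have $\chi\le\lambda_i\le2$. The equilibrium condition reads
\begin{equation}\label{eq}
x_i(s)\,g_i(s)=\chi h\,w_i(s).
\end{equation}
Hence $0<g_i\le\lambda_i$, $G_i\ge0$ and $\Pr(s_i\le b)\ge c\chi/\lambda_i$. We claim that
\begin{equation}\label{crude}
Z\ge P\ge c\chi^n,\qquad \rho\ge c\chi^{1-1/n}.
\end{equation}
The first bound follows from $[0,b]^n\subset B$. The second is trivial for $Z=P$. For $Z=1$, evaluating $\lambda_1\ge\pi_1(s)$ at the largest grid point $s\le b$ gives $\prod_j\lambda_j\ge c\chi^{n-1}$. The bound follows because $\lambda_j\le P+A\chi$.

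\subsection{Regularity of the distributions}

\begin{lemma}\label{l1}
We have $g_i\ge\chi e^{-1/\chi}$, and the total variation of $G_i$ on $S$ is at most $2/\chi$. Moreover,
\begin{equation}
J_i:=h\sum_s G_i(s)/s\le C\ln^2(1/\chi).
\end{equation}
\end{lemma}

\pf From $\sum_s x(s)\pi(s)/s=\rho\le1$ and (\ref{eq}) we obtain
\begin{equation}\label{budget}
h\sum_s\frac{e^{G(s)}-1}{s}=h\sum_s\frac{\pi(s)}{s\,g(s)}\le\frac1\chi .
\end{equation}
Put $\pi(0)=G(0)=0$. Since $q$ is non-increasing, $\pi(s)-\pi(s-h)\le h\pi(s)/s$. Therefore
\[
G(s)-G(s-h)=\ln\Big(1+\frac{\pi(s)-\pi(s-h)}{g(s)}\Big)\le\frac{h\,\pi(s)}{s\,g(s)} .
\]
By (\ref{budget}), the positive increments of $G$ sum to at most $1/\chi$. As $G\ge0$ and $\lambda\ge\chi$, the first two claims follow.

Let $s_0=Z\lambda/2\ge c\chi^{n+1}$. For $s\le s_0$ we have $\pi(s)\le s/Z\le\lambda/2$, so that $G(s)\le2\pi(s)/\lambda\le s/s_0$. These demands contribute at most $1$ to $J$. For any $I\subset S$, the inequality $G\le\ln(1/\chi)+\chi(e^G-1)$ and (\ref{budget}) give
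\begin{equation}\label{window}
h\sum_{s\in I}\frac{G(s)}{s}\le1+\ln(1/\chi)\,h\sum_{s\in I}\frac1s .
\end{equation}
Taking $I=\{s>s_0\}$ completes the proof.\epf

We next describe how demands are displaced. Let $\epsilon=h/\chi$, so that $h\le\epsilon\le\chi$, and let $\Lambda=e^{1/\chi}/\chi$. Let $\phi$ be $9n$-Lipschitz with $|\phi|\le1$, and suppose that $a(s)=s+\epsilon\phi(s)$ maps $[h,1]$ into itself. Given $s$, we round $a(s)$ at random, without bias, to an adjacent grid point $s'$. Thus
\begin{equation}
\Pr(s'=u\mid s)=k(s,u):=\big(1-|a(s)-u|/h\big)_+ ,\qquad |s'-s|\le2\epsilon .
\end{equation}
Let $x'$ be the law of $s'$ when $s$ has law $x$.

\begin{lemma}\label{l2}
Suppose that $xg=\chi hw$, that $g\ge\chi e^{-1/\chi}$, and that $\ln g$ has total variation at most $2/\chi$. Then
\begin{equation}
\sum_s k(s,u)w(s)\le w(u)+C\epsilon\quad\text{for all }u\in S,\qquad \|x'-x\|_1\le C\epsilon\Lambda .
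\end{equation}
\end{lemma}

\pf Let $\kappa(u)=\sum_s k(s,u)$. Consecutive points $a(s)$ are spaced by $h(1+O(\epsilon))$. If $a(h)\le u\le a(1)$, the two points that enclose $u$ contribute $1+O(\epsilon)$ to $\kappa(u)$, and the others contribute $O(\epsilon)$. At most $C\epsilon K$ values of $u$ lie outside this range, and for them $0\le\kappa(u)\le1+C\epsilon$. The first claim now follows from (\ref{reg}).

We have $\max x\le Ahe^{1/\chi}$, and $\ln x$ has total variation at most $A+2/\chi$. So both the maximum and the total variation of $x$ are at most $Ch\Lambda$. Finally,
\[
\|x'-x\|_1\le\sum_{s,u}k(s,u)\,|x(s)-x(u)|+\sum_u|\kappa(u)-1|\,x(u).
\]
The first sum is at most $C\epsilon K$ times the total variation of $x$, because only $|s-u|\le2\epsilon$ contributes. The second is at most $C\epsilon+C\epsilon K\max x$.\epf

\subsection{Displacement towards the Nash solution}

\begin{lemma}\label{l3}
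Suppose that, for each $i$ and $s$, either $v_i(s)\ge3n$ or $v_i(s)=s_i^*/s-1+O(\chi)$. Then $\sum_i v_i(s_i)\ge|\s-\s^*|^2-C\chi$ for all $\s\in B\cap S^n$.
\end{lemma}

\pf All terms are at least $-2$. If one of them is at least $3n$, the sum exceeds $n\ge|\s-\s^*|^2$. Otherwise we use (\ref{foc}):
\[
\sum_i\Big(\frac{s_i^*}{s_i}-1\Big)\ge\sum_i\Big(\frac{s_i^*}{s_i}+\frac{s_i}{s_i^*}-2\Big)=\sum_i\frac{(s_i-s_i^*)^2}{s_is_i^*}\ge|\s-\s^*|^2 .
\]
\epf

\begin{lemma}\label{l4}
If $\chi\ln K\ge2+\delta$, then
\begin{equation}\label{balance}
\E\big[\mathbf 1_B(\s)\,|\s-\s^*|^2\big]\le CZ\chi\Big(1+\sum_iJ_i\Big).
\end{equation}
\end{lemma}

\pf Displace the demands of all populations, with independent roundings, using
\[
\phi_i(s)=\min\{s_i^*-s-\chi,\ 9ns\}.
\]
This is admissible because $a_i$ is increasing and $\phi_i(h)>0>\phi_i(1)$. Since $\epsilon\chi=h$, we have $s_i'\le a_i(s_i)+h\le(1-\epsilon)s_i+\epsilon s_i^*$. As $B$ is convex and comprehensive, $\s\in B$ implies $\s'\in B$. The probability of agreement is multilinear in the $x_i$, so Lemmas \ref{l1} and \ref{l2} give
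\begin{equation}\label{expand}
0\le\Pr(\s'\in B)-P\le\sum_i\E\big[q_i(s_i')-q_i(s_i)\big]+C\epsilon^2\Lambda^2 .
\end{equation}
By (\ref{crude}), $\epsilon\Lambda^2\le\chi^{-3}e^{-\delta/\chi}\le Z\chi$. The last term is thus at most $C\epsilon Z\chi$. We split the other terms by means of
\begin{equation}\label{split}
q(u)-q(s)=Z\,\frac{\pi(u)-\pi(s)}{u}-q(s)\Big(1-\frac su\Big).
\end{equation}

For the first part of (\ref{split}), Eq.~(\ref{eq}) gives
\begin{equation}\label{gain}
x(s)\big(\pi(u)-\pi(s)\big)=\chi hw(s)\big(1-e^{G(s)-G(u)}\big)\le\chi hw(s)\big(G(u)-G(s)\big).
\end{equation}
Multiplying by $k(s,u)/u$, summing, and collecting the coefficient of each $G(u)$, we find
\[
\E\,\frac{\pi(s')-\pi(s)}{s'}\le\chi h\sum_u\frac{G(u)}u\Big[\sum_sk(s,u)w(s)-w(u)\sum_rk(u,r)\frac ur\Big].
\]
By Jensen's inequality, $\sum_rk(u,r)\,u/r\ge u/a(u)\ge1-9n\epsilon$. By Lemma \ref{l2}, the bracket is then at most $C\epsilon$. Since $G\ge0$, the right-hand side is at most $C\epsilon\chi J$.

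For the second part, let $v_i(s)=\epsilon^{-1}\E[1-s/s_i'\mid s_i=s]$. Dividing (\ref{expand}) by $\epsilon$ now yields
\[
\E\Big[\mathbf 1_B(\s)\sum_iv_i(s_i)\Big]=\sum_i\E\big[q_i(s_i)v_i(s_i)\big]\le CZ\chi\Big(1+\sum_iJ_i\Big).
\]
If $\phi_i(s)=9ns$, then $s\le s_i'\le3s$, and so $v_i(s)\ge\phi_i(s)/(3s)=3n$. Otherwise $s\ge c$, and $v_i(s)=\phi_i(s)/s+O(\epsilon)=s_i^*/s-1+O(\chi)$. Lemma \ref{l3} and $P\le Z$ give (\ref{balance}).\epf

\subsection{Concentration and efficiency}

Together with Lemma \ref{l4}, the next lemma proves Theorem \ref{t1}.

\begin{lemma}\label{l5}
If $h\le\chi^2$, then (\ref{balance}) implies (\ref{main}).
\end{lemma}

\pf Define $\eta>0$ by $\eta^2=\chi(1+\sum_iJ_i)/\rho$. By (\ref{crude}) and Lemma \ref{l1},
\[
\chi\le\chi/\rho\le\eta^2\le C\chi^{1/n}\ln^2(1/\chi),
\]
so $\eta$ is small. Inequality (\ref{balance}) says that $\E[\,|\s-\s^*|^2\mid\s\in B]\le C\eta^2$.

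\emph{Step 1: concentration.} Equation (\ref{eq}) can be written as
\[
\lambda_ix_i(s)=\rho\,s\Pr(s_i=s\mid\s\in B)+\chi hw_i(s).
\]
Summing over $s$ gives $\lambda_i=\rho\,(s_i^*+O(\eta))$. Summing against $(s-s_i^*)^2$ then gives
\begin{equation}\label{conc}
\E|\s-\s^*|^2\le C\eta^2 .
\end{equation}

\emph{Step 2: agreement.} The Efron--Stein inequality \cite{es} states that $\mathrm{Var}\,F(\s)\le\frac12\sum_i\E\big(F(\s)-F(\s^{(i)})\big)^2$, where $\s^{(i)}$ has $s_i$ replaced by an independent copy $\tilde s_i$. Take $F=\mathbf 1_B$. Given $s_i$ and $\tilde s_i$, the difference has a fixed sign, so its conditional mean square is $|q_i(s_i)-q_i(\tilde s_i)|$. Since $\E q_i(s_i)=P$, it follows that
\[
P(1-P)\le\sum_i\E|q_i(s_i)-P|=2\sum_i\E\big(P-q_i(s_i)\big)_+ .
\]
By Step 1, $s\,q_i(s)=Z\lambda_i-Zg_i(s)=P(s_i^*+O(\eta))-Zg_i(s)$. Using also $(P-q_i)_+\le P$, we get
\[
s_i^*\big(P-q_i(s)\big)_+\le2P|s-s_i^*|+CP\eta+Zg_i(s).
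\]
Here $Z\,\E g_i(s_i)=Z\chi_i\le AP\eta^2$. Taking expectations and using (\ref{conc}), we conclude that
\begin{equation}\label{eff}
1-P\le C\eta .
\end{equation}
In particular $\rho\ge\frac12$, $\eta^2\le C\chi\ln^2(1/\chi)$ and $Z\lambda_i=s_i^*+O(\eta)$.

\emph{Step 3: removing the logarithms.} Let $C_1$ be a large constant. For $s\le s_i^*-C_1\eta$ we have $Zg_i(s)\ge Z\lambda_i-s\ge(s_i^*-s)/2$. For $s\ge s_i^*+C_1\eta$, agreement and (\ref{foc}) require $\sum_{j\ne i}(s_j^*-s_j)/s_j^*\ge C_1\eta$. By (\ref{conc}) this has probability at most $C/C_1^2$, so $Zg_i(s)\ge s_i^*/2$. Hence
\[
G_i(s)\le C+\ln\big(1/|s-s_i^*|\big)\qquad\text{outside } I=\{s:|s-s_i^*|<C_1\eta\}.
\]
As in Lemma \ref{l1}, the demands $s\le s_0=Z\lambda_i/2$ contribute at most $1$ to $J_i$, and now $s_0\ge c$. The other demands outside $I$ contribute at most $C$, by the last display. By (\ref{window}), those in $I$ contribute at most $1+C\eta\ln(1/\chi)\le C$. Thus $J_i\le C$ and $\eta^2\le C\chi$. Equations (\ref{conc}) and (\ref{eff}) become (\ref{main}).\epf

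\section{Convergence of the dynamics}\label{appB}

In this appendix we prove Theorem \ref{t2}. Since $\pi_i\ge0$ and $\bar\pi_i\le1$,
\begin{equation}\label{inward}
\dot x_i(s)\ge\chi_ix_i^0(s)-(1+\chi_i)x_i(s).
\end{equation}
Hence $P$ stays positive and the solution exists for all times. For $t\ge1$ it lies in the compact set where $x_i(s)\ge\chi_ix_i^0(s)/(2+2\chi_i)$.

Regard $P$ as a multilinear function of positive vectors $x_1,\ldots,x_n$. Then $L$ is real analytic and homogeneous of degree zero in each $x_i$. Let $f_i(s)=\dot x_i(s)/x_i(s)$. Differentiating (\ref{lyap}) gives
\[
s\,\frac{\partial L}{\partial x_i(s)}=\frac{s\,q_i(s)}P+\chi_i\frac{x_i^0(s)}{x_i(s)}-\frac1{m_i}\Big(1+\chi_i\sum_u\frac{x_i^0(u)}u\Big)=f_i(s)-\gamma_i ,
\]
where $\gamma_i$ does not depend on $s$. Homogeneity gives $\sum_sx_i(s)(f_i(s)-\gamma_i)/s=0$. Therefore
\begin{equation}\label{diss}
\dot L=\sum_{i,s}\frac{x_i(s)}s\big(f_i(s)-\gamma_i\big)^2\ge\sum_{i,s}x_i(s)f_i(s)^2\ge\sum_i\|\dot x_i\|_1^2 .
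\end{equation}
The first inequality uses $s\le1$ and $\sum_sx_i(s)f_i(s)=0$. The second is the Cauchy--Schwarz inequality.

Convergence follows by the standard argument of {\L}ojasiewicz. In this paragraph, constants may depend on all parameters. For $t\ge1$, both $|\nabla L|$ and $|\dot{\mathbf x}|$ are at most $C\dot L^{1/2}$, and $L$ increases to a limit $L_\infty$. If this limit is reached in finite time, the solution is stationary from then on. Otherwise let $\mathbf y$ be a limit point. The gradient inequality for analytic functions \cite{loj} states that $|L-L(\mathbf y)|^\alpha\le C|\nabla L|$ near $\mathbf y$, for some $\alpha\in(0,1)$. While the solution is in that neighborhood,
\[
-\frac d{dt}(L_\infty-L)^{1-\alpha}\ge c\,|\dot{\mathbf x}| .
\]
After a sufficiently late and close approach to $\mathbf y$, the remaining path is too short to leave the neighborhood, and has finite length. The solution thus converges to $\mathbf y$, which must be an equilibrium.

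Now assume the hypotheses of Theorem \ref{t1}. For $t\ge1$ we have $x_i(s)\ge\chi h/4$ and $1\le m_i\le K$. As $1/\chi\le\ln K$, this gives $|L|\le C\ln^2K$. By (\ref{diss}), the set of times at which $\max_{i,s}|\dot x_i(s)|>\chi h^2$ has measure at most $1+C\chi^{-2}K^4\ln^2K\le K^5$. This set is bounded, since $\dot{\mathbf x}\to0$.

At any other time, the current state is an exact turnover equilibrium for the modified priors $x_i^0-\dot x_i/\chi_i$. The modification changes each $w_i(s)$ by at most $h$. The new priors therefore satisfy (\ref{reg}) with $(1-h)\chi$ and $2A+4$ in place of $\chi$ and $A$. Theorem \ref{t1}, with $\delta/2$ in place of $\delta$, gives (\ref{main}).\epf

\section{The threshold for dividing a dollar}\label{appC}

In this appendix we prove Theorem \ref{t3}.

\subsection{Persistence of conventions}

Let $\beta=2/\delta$, $\theta=\beta^{-n}$ and $H=5/(\delta\theta)$. For $s\ne d_i$, we compare $z_i(s)=x_i(s)/x_i(d_i)$ with the barrier
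\[
\zeta_i(s,t)=\beta\chi h\times
\begin{cases}(1+\delta/4)\min\{1+t,\ 1/(d_i-s)\},& s<d_i,\\ H,& s>d_i.\end{cases}
\]
For $t\le T$ we have $h\sum_{s<d_i}\min\{1+t,1/(d_i-s)\}\le2+\ln\min(K,T)$. For small $\chi$, this gives $\sum_s\zeta_i(s,t)\le\beta(1-\delta/2)=\beta-1$. As long as $z_i\le\zeta_i$ for all $i$, we therefore have $x_i(d_i)\ge1/\beta$ and $x_i(s)\le\zeta_i(s,t)$. These bounds imply (\ref{pin}). They also give, by (\ref{dyn}),
\begin{equation}\label{zdot}
\dot z_i(s)\le-z_i(s)\big(\pi_i(d_i)-\pi_i(s)\big)+\beta\chi h .
\end{equation}

We estimate the payoff differences while $z\le\zeta$. First, $q_i(d_i)\ge1-n\beta H\chi$. For $s<d_i$, the difference $q_i(s)-q_i(d_i)$ is the probability that $0<\sum_{j\ne i}(s_j-d_j)\le d_i-s$. This requires $s_j>d_j$ for some $j$. Given the other demands, it confines $s_j$ to $(d_i-s)/h$ grid points. Hence $q_i(s)-q_i(d_i)\le n\beta H\chi(d_i-s)$. As $Z\le1$,
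\begin{equation}\label{gap1}
\pi_i(d_i)-\pi_i(s)\ge(d_i-s)(1-2n\beta H\chi)>\frac{d_i-s}{1+\delta/4}\qquad(s<d_i).
\end{equation}
For $s>d_i$, there is no agreement if all other players follow the convention, so $q_i(s)\le1-\theta$. If $s\le d_i(1+\theta/2)$, this gives $s\,q_i(s)\le d_i(1-\theta/2)$. For larger $s$, agreement requires $\sum_{j\ne i}(d_j-s_j)>\delta\theta/2$, which has probability $O(\chi)$ by (\ref{pin}). In both cases,
\begin{equation}\label{gap2}
\pi_i(d_i)-\pi_i(s)\ge\delta\theta/4>1/H\qquad(s>d_i).
\end{equation}

Initially $z=0<\zeta$. Suppose there is a first time $t\le T$ at which some $z_i(s)$ equals $\zeta_i(s,t)$. At that time, $\dot z_i(s)$ is at least the left derivative of the barrier. If $s<d_i$ and $1+t\le1/(d_i-s)$, this derivative exceeds $\beta\chi h$, contradicting (\ref{zdot}) and (\ref{gap1}). In all other cases it is zero, while (\ref{zdot})--(\ref{gap2}) give $\dot z_i(s)<0$. So (\ref{pin}) holds up to time $T$.

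If $\chi\ln K\le1-\delta$, the same estimates show that the set $\{x_i(s)\le\zeta_i(s,\infty)\,x_i(d_i)\text{ for all }i\text{ and }s\ne d_i\}$ is forward invariant. It is a compact convex neighborhood of the convention, and it contains an equilibrium by Brouwer's theorem. This proves (a).

\subsection{Selection for two populations}

By Lemma \ref{l5}, it suffices to prove (\ref{balance}) when $\chi\ln K\ge1+\delta$. We use the notation of Appendix \ref{appA}, with $\omega=\chi e^{-1/\chi}$ and $S'=S\setminus\{1\}$. By Lemma \ref{l1}, $g_i\ge\omega$. By (\ref{crude}), $h/(Z\omega)$ is exponentially small in $1/\chi$. For $s\in S'$ we have $q_1(s)-q_1(s+h)=x_2(1-s)$, so that
\begin{equation}\label{rec}
Z\big(g_1(s+h)-g_1(s)\big)=(s+h)\,x_2(1-s)-h\,q_1(s).
\end{equation}
The same holds with the populations exchanged.

Define $\Pi(s)=Zg_1(s)g_2(1-s)$ on $S'$. Multiply (\ref{rec}) by $g_2(1-s)$, multiply its counterpart at $1-s-h$ by $g_1(s+h)$, and subtract. Using $x_ig_i=\chi h$, we obtain
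\begin{equation}\label{prod}
\Pi(s+h)-\Pi(s)=h\big[\chi(2s+h-1)-q_1(s)\,g_2(1-s)+q_2(1-s-h)\,g_1(s+h)\big].
\end{equation}

We claim that $\Pi(s)\ge Z\chi^3\omega$ whenever $|s-\frac12|\ge\chi$. Suppose that $\Pi(s)<Z\chi^3\omega$ at some $s\le(1-\chi)/2$. Then $g_1(s)<\chi^3$, and (\ref{rec}) gives $g_1(s+h)\le2\chi^3$. By (\ref{prod}), $\Pi(s+h)\le\Pi(s)-h\chi^2/2$. If we start from $s\le\frac12-\chi$, this step can be repeated at least $\chi/(2h)$ times. It lowers $\Pi$ by at least $\chi^3/4$ in total, which contradicts $\Pi>0$. Exchanging the populations handles $s\ge\frac12+\chi$ and proves the claim.

Write $\Delta G_i(s)=G_i(s+h)-G_i(s)$. The claim and (\ref{rec}) give
\begin{equation}\label{smooth}
\big|e^{-\Delta G_1(s)}-1\big|\le\frac{\chi h}{\Pi(s)}+\frac h{Z\omega}\le\chi\qquad\text{for }|s-\tfrac12|\ge\chi,
\end{equation}
and likewise for $G_2$. Let
\[
\varphi(s)=\mathrm{sgn}(\tfrac12-s)\big(|s-\tfrac12|-\chi\big)_+,\qquad \psi(s)=\min\Big\{\frac{\varphi(s)}{s+h},\ 6\Big\}.
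\]
Multiply (\ref{rec}) by $-x_1(s)\psi(s)/h$, sum over $S'$, and add the corresponding sum for the second population. This gives
\[
Z\chi\sum_i\sum_{s\in S'}\psi(s)\big(1-e^{-\Delta G_i(s)}\big)
=\E\Big[\mathbf 1_B(\s)\sum_i\psi(s_i)\Big]-\frac1h\E\Big[\mathbf 1_{s_1+s_2=1}\sum_i(s_i+h)\psi(s_i)\Big].
\]
The last expectation is non-positive, because $(s+h)\psi(s)\le\varphi(s)$ and $\varphi(s)+\varphi(1-s)=0$. Lemma \ref{l3} applies with $v_i=\psi$. The right-hand side is therefore at least $\E[\mathbf 1_B(\s)|\s-\s^*|^2]-CP\chi$.

On the left, (\ref{smooth}) holds wherever $\psi\ne0$. Replacing $1-e^{-\Delta G_i}$ by $\Delta G_i$ thus changes the inner sum by at most $C\chi\sum_s|\Delta G_i(s)|\le C$. The function $\psi$ is Lipschitz uniformly in $\chi$ and $h$. Also $\psi(h)\ge0$, and $G_i(1)=0$ because $q_i(1)=0$. Summation by parts then gives $\sum_s\psi(s)\Delta G_i(s)\le Ch\sum_sG_i(s)\le CJ_i$. This proves (\ref{balance}), and hence (b).\epf

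\section{Games with a concave potential}\label{appD}

In this appendix we prove Theorem \ref{t4}. Terms independent of a player's own strategy cancel in (\ref{dyn}), so we may take $\pi_i(s)=\E[\Phi\mid s_i=s]$. Then $|\pi_i-\bar\pi_i|\le1$, and (\ref{inward}) holds. Hofbauer's function \cite{hofbauer},
\[
L=\E\,\Phi+\sum_{i,s}\chi_ix_i^0(s)\ln x_i(s),
\]
has partial derivatives $f_i(s)+\bar\pi_i+\chi_i$, and so $\dot L=\sum_{i,s}x_i(s)f_i(s)^2$. Restricting $L$ to the product of the simplices, we obtain convergence exactly as in Appendix \ref{appB}.

At an equilibrium, $g_i=\bar\pi_i+\chi_i-\pi_i$ satisfies (\ref{eq}), is $1$-Lipschitz, and takes values in $(0,2]$. Now set $G_i=\ln(2/g_i)\ge0$. Normalization gives $h\sum_s1/g_i(s)\le1/\chi$, and so $h\sum_sG_i(s)\le\ln(2/\chi)$ by Jensen's inequality. For adjacent grid points $s$ and $u$ we have $G_i(s)-G_i(u)\le h/g_i(s)$. The positive increments of $G_i$, in either direction, therefore sum to at most $1/\chi$. Since $\max g_i\ge\E g_i(s_i)=\chi_i\ge\chi$, the hypotheses of Lemma \ref{l2} hold.

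Let $\s^*$ now denote a maximizer of $\Phi$ on $[h,1]^n$, so that $\Phi(\s^*)\ge\max\Phi-nh$. Displace the strategies, with independent roundings, using $\phi_i(s)=s_i^*-s$. Concavity and the Lipschitz bound give
\begin{equation}\label{low}
\E\,\Phi(\s')-\E\,\Phi(\s)\ge\epsilon\big(\Phi(\s^*)-\E\,\Phi(\s)\big)-n\epsilon\chi .
\end{equation}
For an upper bound, displace the populations one at a time. The $i$th step contributes the mean of a function of the other players' strategies, and this function is bounded by $2\epsilon$. By Lemma \ref{l2}, replacing the laws $x_j'$ of the populations already displaced by $x_j$ changes this mean by at most $C\epsilon^2\Lambda$. Hence
\[
\E\,\Phi(\s')-\E\,\Phi(\s)\le\sum_i\E\big[\pi_i(s_i')-\pi_i(s_i)\big]+C\epsilon^2\Lambda ,
\]
where $\epsilon\Lambda\le\chi^{-2}e^{-\delta/\chi}\le\chi$. Finally, (\ref{gain}) and Lemma \ref{l2} give
\[
\E\big[\pi_i(s_i')-\pi_i(s_i)\big]\le\chi h\sum_uG_i(u)\Big[\sum_sk_i(s,u)w_i(s)-w_i(u)\Big]\le C\epsilon\chi\ln(2/\chi).
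\]
Comparing with (\ref{low}) and dividing by $\epsilon$ proves the theorem.\epf

\end{document}
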